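# Encrypting with a Negative Spike: Sparse PCA, Public Keys, and Learning with Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kelner, Koehler, Meka and Rohatgi derive a computational-statistical gap for sparse linear regression from the conjectured hardness of sparse PCA with a *near-critical negative spike*. They liken this problem to noisy parity. We ask whether it also has the cryptographic power of noisy linear equations, and show that it does.

Consider $\gamma n$ samples in dimension $n$ whose variance is $\eta$ along a hidden $k$-sparse sign vector. We construct a public-key encryption scheme that runs in time $\mathrm{poly}(n)\exp(O(k\eta^\gamma))$ and is secure unless the spike can be detected. Polynomial hardness suffices when $\eta\le k^{-1/\gamma}$. Under the subexponential hardness predicted by low-degree polynomials, a dense spike yields encryption at $\eta=n^{-c}$ for every $c>0$.

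We also give reductions to and from Learning with Errors (LWE). For a spherical spike discretized to polynomial precision, detection below the spectral threshold is hard at every inverse-polynomial $\eta$ if and only if LWE is hard at inverse-polynomial noise rates. For sign vectors, a corresponding equivalence holds at quasi-polynomial rates.

## 1 Introduction

A negative spike is a hidden direction in which Gaussian data have unusually small variance. Detecting one is a standard source of conjectured hardness in high-dimensional statistics. We study spikes along an integer vector that is *primitive*, meaning that its entries have greatest common divisor one.

**Definition 1.1.** Let $\mu$ be a distribution on primitive vectors in $\mathbb Z^n$, and let $\eta\in(0,1)$. Under $\mathbb P$, draw $x\sim\mu$ and then a matrix $Z\in\mathbb R^{m\times n}$ with independent rows from
$$N\big(0,\ I_n-(1-\eta)xx^\top/\|x\|^2\big).$$
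Under $\mathbb Q$, the rows are independent samples from $N(0,I_n)$. The problem $\mathsf{Spike}(\mu,\eta,m)$ is to distinguish $\mathbb P$ from $\mathbb Q$ with error $o(1)$. It is *hard for time $T$* if no time-$T$ algorithm does so along an infinite sequence of $n$. It is *hard* if this holds for every polynomial $T$.

The usual spike strength is $\beta=\eta-1$, and the near-critical regime is $\eta\to0$. The main prior is $\mathcal W_{n,k}$, the uniform distribution on vectors in $\{0,\pm1\}^n$ with exactly $k$ nonzero entries.

Kelner, Koehler, Meka and Rohatgi [KKMR24] reduce $\mathsf{Spike}(\mathcal W_{n,k},\eta,m)$ to sparse linear regression when $\eta\le1/(2k)$. They conjecture that low-degree polynomials predict its complexity for all $\eta\ge1/\mathrm{poly}(n)$. Their Remark 6.1 compares it with sparse parity with noise, since in both problems every sample nearly satisfies one hidden linear equation.

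The comparison suggests a question. Noisy linear equations with little noise give public-key encryption [Ale03, Reg09]. Sparse PCA has so far been associated only with private-key primitives (see the discussion in [GHJS25]). *Does a near-critical negative spike have the cryptographic power of noisy linear equations?* There is reason for doubt: the spike can be detected from $O(n)$ samples, while noisy equations are believed to stay hard with any polynomial number. Nevertheless, the answer is yes.

### 1.1 Public-key encryption

**Theorem 1.2.** *Fix $\gamma\in(0,1)$ and let $m=\lceil\gamma n\rceil$. Suppose that $\eta\to0$ and $\eta^{1-\gamma}\log(n/k)\le1$. Put $\kappa:=n\exp(k\eta^\gamma)$. If $\mathsf{Spike}(\mathcal W_{n,k},\eta,m)$ is hard for time $\mathrm{poly}(\kappa)$, then there is a semantically secure public-key encryption scheme with security parameter $\kappa$.*

The public key consists of data matrices, and the secret key consists of their spikes. The hypothesis only excludes tests with vanishing error. This matters, because the trace of $Z^\top Z$ already gives constant advantage when $m=\Theta(n)$.

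The low-degree bound in [KKMR24] is proved for $k=O(\sqrt n)$. A routine calculation covers the range that we need.

**Proposition 1.3.** *For the prior $\mathcal W_{n,k}$, if $m\le(1-\Omega(1))n$ and $D=o(k^2/n)$, then the degree-$D$ likelihood ratio has norm $O(1)$, uniformly in $\eta$.*

The low-degree heuristic thus predicts that detection takes time $\exp(\tilde\Omega(k^2/n))$. Here are three cases in which the predicted hardness is enough for Theorem 1.2.

| | Parameters | Hardness needed | Hardness predicted |
|---|---|---|---|
| (i) | $k=n^a$, $a\in(1/2,1]$, $\eta=k^{-1/\gamma}$ | $\mathrm{poly}(n)$ | $\exp(\tilde\Omega(n^{2a-1}))$ |
| (ii) | $k=n^{3/4}$, $\gamma=1/2$, $\eta=1/(2k)$ | $\exp(O(n^{3/8}))$ | $\exp(\tilde\Omega(n^{1/2}))$ |
| (iii) | $k=n$, $\eta=n^{-c}$, $c\in(0,1)$ | $\exp(O(n^{1-c\gamma}))$ | $\exp(\tilde\Omega(n))$ |

Case (i) is an instance of [KKMR24, Conjecture 6.4].[^1] Case (ii) has exactly the spike strength used in their regression lower bound. Case (iii) allows any polynomial rate of approach to criticality.

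Case (i) also bears on the search for reductions from Planted Clique [KKMR24, Remark 2.6]. A reduction to this instance would give public-key encryption from Planted Clique alone, which to our knowledge is open.

[^1]: We use the cryptographic convention of hardness against non-uniform algorithms at all large $n$. Their wording gives security against uniform adversaries for infinitely many $n$. Read literally, their conjecture also covers constant $k$, where it fails for a trivial reason. For $k=2$, $m=1$ and $\eta=n^{-6}$, the polylogarithmic-degree norm is bounded, but comparing all pairs of coordinates detects the spike. Our instances have $k\gg\sqrt n$.

### 1.2 Equivalence with Learning with Errors

Write $\mathbb T=\mathbb R/\mathbb Z$ and $G_s=N(0,s^2/2\pi)$. We call $s$ the *width*.

**Definition 1.4** ([Reg09])**.** The problem $\mathsf{LWE}_{d,q,\alpha}$ is to distinguish uniform samples in $\mathbb Z_q^d\times\mathbb T$ from samples $(a,\langle a,w\rangle/q+e)$. Here $w\in\mathbb Z_q^d$ is a uniform secret shared by all samples, each $a$ is uniform, and each $e\sim G_\alpha$. The problem is *hard* if no $\mathrm{poly}(d)$-time algorithm has advantage $1/\mathrm{poly}(d)$ for infinitely many $d$. We write $\mathsf{LWE}_{d,\alpha}$ when $q$ is the least prime above $\alpha^{-2}$.

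Fewer than $n$ spiked samples can be turned into any polynomial number of LWE samples. This gives the following reduction.

**Theorem 1.5.** *Let $m<n$ with $m\to\infty$. Let $2^{-\sqrt n}\le\alpha\le1$ and $q\ge2\sqrt k\log(n)/\alpha$. Suppose that*
$$\eta\le\Big(\frac{\alpha^2}{1600k}\Big)^{n/m}\frac1{\log^2(n/\alpha)}.$$
*If $\mathsf{Spike}(\mathcal W_{n,k},\eta,m)$ is hard, then so is $\mathsf{LWE}_{n,q,\alpha}$.*

In particular, an efficient LWE algorithm at inverse-polynomial noise would break the $k^2$ sample barrier for some inverse-polynomial $\eta$.

There is also a converse. Let $\mathcal B_{n,R}$ be the uniform distribution on primitive vectors of norm at most $R$. This is a finite-precision version of the spherical prior.

**Theorem 1.6.**

*(a) Fix $\gamma\in(0,1)$ and $c_0\ge18/(1-\gamma)^2$, and let $R=n^{c_0}$. The following are equivalent:*

- *$\mathsf{Spike}(\mathcal B_{n,R},n^{-c},\lceil\gamma n\rceil)$ is hard for every constant $c>0$.*
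- *$\mathsf{LWE}_{d,d^{-c}}$ is hard for every sufficiently large constant $c$.*

*(b) The following are equivalent:*

- *$\mathsf{Spike}(\mathcal W_{n,\lfloor n/2\rfloor},e^{-\log^cn},\lceil n/\log^2n\rceil)$ is hard for every constant $c>0$.*
- *$\mathsf{LWE}_{d,\exp(-\log^cd)}$ is hard for every sufficiently large constant $c$.*

The sample range in (a) is sharp, since for $\gamma>1$ the smallest eigenvalue of $Z^\top Z$ detects the spike. The obstruction for $\gamma<1$ is computational. Indeed, under $\mathbb Q$ some $x$ in the support satisfies $\|Zx\|^2\le2\eta m\|x\|^2$ with probability at most $(3R)^n(2e\eta)^{m/2}$. So exhaustive search succeeds once $\eta\le R^{-3/\gamma}$. By [Reg09], the spectral threshold in this model is therefore optimal for efficient tests, assuming worst-case quantum hardness of approximating lattice problems within polynomial factors.

**Limitations.** For sign vectors with inverse-polynomial $\eta$, we prove only that hardness of detection implies hardness of LWE. Our cryptographic consequences also do not reach the polylogarithmic $k$ and $m$ at which [KKMR24] instantiate their regression lower bound.

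### 1.3 Outline

Section 2 explains the ideas, and Section 3 discusses earlier work. Sections 4, 5 and 6 prove Theorems 1.5, 1.2 and 1.6 respectively. Appendix A proves Proposition 1.3, and Appendix B collects standard lattice facts.

## 2 Proof Overview

Norms are Euclidean, logarithms are natural, and $n$ is sufficiently large. Algorithms are randomized and may be non-uniform. We always assume $q,1/\eta\le2^{\mathrm{poly}(n)}$. As usual for Gaussian problems, we treat real arithmetic and Gaussian sampling as exact. Every real input to an adversary is smoothed at a scale of at least $2^{-\mathrm{poly}(n)}$, so polynomially many bits suffice.

Put $\rho_s(v)=e^{-\pi\|v\|^2/s^2}$ and $\theta(u)=\sum_{j\in\mathbb Z}e^{-\pi uj^2}$. The *discrete Gaussian* of width $s$ on a lattice coset has probabilities proportional to $\rho_s$.

### 2.1 From spikes to cryptography

**Folding.** Take a large Gaussian combination of the rows of $Z$, add noise of width $\tau$, and reduce modulo $1$. Under $\mathbb P$, the result has a biased inner product with $x$, and the bias is $\exp(-O(\tau^2k))$.

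Under $\mathbb Q$, the Gaussian being folded has $m$ directions of width about $\tau/\sqrt\eta$ and $n-m$ directions of width $\tau$. Its volume exceeds that of the torus once $\tau^2\gtrsim\eta^{m/n}$. At that width the secret key sees bias $\exp(-O(k\eta^{m/n}))$. This accounts for the running time in Theorem 1.2.

**Cancelling low frequencies.** Volume is not enough when $\eta\gg1/k$. A single coordinate of the folded vector is then far more biased than its inner product with $x$. An eavesdropper would distinguish it from uniform more easily than the secret key does.

We therefore encode a bit as the *parity of the number of extra noise increments* added to the folded vector. With $t$ potential increments, the difference between the two encodings at frequency $v$ is multiplied by
$$\Big(\frac{1-e^{-\pi\|v\|^2/k}}2\Big)^t.$$
At $v=x$ this costs only $e^{-O(t)}$. It suppresses the total contribution of the short frequencies to $O(\eta)^t$.

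### 2.2 From LWE to spikes

LWE lets us replace Gaussian rows, undetectably, by discrete Gaussians on a hidden lattice. A matrix with such rows has many short integer kernel vectors, even under the null hypothesis. We show by a second-moment calculation that planting one more cannot be detected with vanishing error. A second use of LWE, inside the hyperplane $x^\perp$, then removes the hidden lattice and leaves the planted distribution.

The difficulty is to bound the second moment for every $\gamma<1$. Pairs of spikes with arithmetic relations contribute more than their angle would suggest. We discard these pairs using a crude bound on a higher moment, and compare the rest with the spherical prior.

## 3 Related work

### 3.1 Spiked models

Bandeira, Kunisky and Wein [BKW20] gave low-degree evidence that negative spikes are hard to detect below the spectral threshold. The reduction to sparse regression is due independently to [KKMR24] and [BDT24]. Brennan and Bresler [BB20] derive hardness from a variant of Planted Clique when $\beta=o(1)$, far from criticality. At the other extreme, lattice reduction solves related planted problems when the noise is exponentially small [ZSWB22, DK22]. Venkat [Ven22] uses shortest-vector algorithms to certify discrepancy lower bounds for random matrices.

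### 3.2 Cryptography

**Encryption from planted problems.** Known schemes use noisy parities [Ale03], subset sum [LPS10], sparse equations and local generators [ABW10, BKR23], or Planted Clique together with a second assumption [GHJS25]. The closest Gaussian construction [BCHR22] uses homogeneous continuous LWE. That distribution has many parallel layers and is believed to be hard with polynomially many samples. A negative spike has a single layer. We know of no earlier public-key scheme based on a spiked covariance model.

**Lattices.** Folding is a form of the dual-lattice sampling of Ajtai and Dwork [AD97] and Regev [Reg04]. The relevant lattice is $\{(v,Zv/\sqrt{\eta m}):v\in\mathbb Z^n\}$. Its planted vector has squared length about $2k$, and its basis vectors have squared length about $1/\eta$.

For very small $\eta$, a qualitative version of Theorem 1.5 can thus be obtained from worst-case reductions for the shortest vector problem [Reg09, BLPRS13]. That route requires at least $\eta\lesssim\alpha^2/(kn^2)$. Our reduction is classical, preserves the dimension, and allows $\eta$ to approach $\alpha^2/k$ in the exponent as $m/n\to1$.

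Using subexponential hardness to widen the range of public-key encryption is also an existing idea. See [YZ16] for noisy parity and [Gap27] for $n^{1/2-\varepsilon}$-GapSVP. In cases (ii) and (iii), however, the lattice above has no shortest-vector gap of this kind. Our cancellation step is in the spirit of the XOR lemma of Sahai and Vadhan [SV03], and we amplify security by Yao's argument [Yao82].

**Hardness from LWE.** Section 6 builds on the lossy-mode idea of [GKPV10] and on the Gaussian lifting and rejection sampling of [BRST21, GVV22]. The closest results [VV25, BRVV25] show that it is hard to *find* a short integer vector near the kernel of a null Gaussian matrix. They have content where such vectors exist under the null. Theorem 1.6 gives hardness of *detection*, including where they do not.

## 4 Folding the samples onto a torus

This section proves Theorem 1.5.

**Definition 4.1.** $\mathrm{Fold}_\tau(Z)$ is the law on $\mathbb T^n$ of $g+Z^\top g'/\sqrt{\eta m}$, where $g\sim G_\tau^n$ and $g'\sim G_\tau^m$ are independent.

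Its Fourier coefficient at $v\in\mathbb Z^n$ is
$$\phi_Z(v)=\exp\Big(-\pi\tau^2\Big(\|v\|^2+\frac{\|Zv\|^2}{\eta m}\Big)\Big).$$
Throughout, let $Y\sim\chi_m^2/m$. Then
$$\mathbb E_{\mathbb Q}\,\phi_Z(v)^2=\mathbb E\,e^{-2\pi\tau^2(1+Y/\eta)\|v\|^2}.\tag{1}$$

### 4.1 The folded distribution

**Lemma 4.2.** *Let $1\le m<n$, $\nu\ge200\eta^{m/n}$, and $\sigma:=200^{-n/m}\nu/\eta$. For every $F:\mathbb Z^n\to[0,1]$,*
$$\mathbb E\sum_vF(v)e^{-\pi\nu(1+Y/\eta)\|v\|^2}\le2^{-n}+\sum_vF(v)e^{-\pi\sigma\|v\|^2}.$$

*Proof.* Put $y_0=200^{-n/m}$. The event $Y>y_0$ contributes at most the sum on the right. On the complementary event, Lemma B.1 bounds the sum on the left by
$$\theta(\nu(1+Y/\eta))^n\le2^n+2^n\nu^{-n/2}(1+Y/\eta)^{-n/2}.$$
The Chernoff bound gives $\Pr[Y\le y]\le(ey)^{m/2}$ for all $y>0$. So the first term contributes at most $(4e/200)^{n/2}\le4^{-n}$. For the second term,
$$\mathbb E(1+Y/\eta)^{-n/2}=\frac n2\int_0^\infty\frac{\Pr[Y\le\eta u]}{(1+u)^{n/2+1}}\,du\le(e\eta)^{m/2}\frac n{n-m}.$$
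It therefore contributes at most $n(4e\eta^{m/n}/\nu)^{n/2}\le n4^{-n}$. Finally, $(n+1)4^{-n}\le2^{-n}$. ∎

For primitive $x$, let $v_\perp$ denote the projection of $v$ onto $x^\perp$. Call $x$ *$\Gamma$-regular* if every coset of $\mathbb Zx$ in $\mathbb Z^n$ contains a vector $v$ with $\|v\|^2\le\Gamma\|v_\perp\|^2$. Choosing the representative $v=v_\perp+\lambda x$ with $|\lambda|\le1/2$ gives two examples.

- Every nonzero $x\in\{0,\pm1\}^n$ is $4$-regular, because $|v_i-\lambda x_i|\ge|v_i|/2$.
- Every primitive $x$ of norm at most $R$, where $R\ge2$, is $R^4$-regular. For $v\notin\mathbb Zx$, the Gram determinant $\|x\|^2\|v_\perp\|^2$ is a positive integer. Hence $\|v\|^2\le\|v_\perp\|^2+R^2/4\le R^4\|v_\perp\|^2$.

For the rest of this section, $\mu$ is supported on $\Gamma$-regular vectors of norm at most $R\le\mathrm{poly}(n)$. We assume that $m<n$, $m\to\infty$, and
$$2^{-\sqrt n}\le\alpha\le1,\qquad\eta\le\Big(\frac{\alpha^2}{400\Gamma R^2}\Big)^{n/m}\frac1{\log^2(n/\alpha)}.\tag{2}$$
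Set $\tau=\alpha/(2R)$. Define $\mathcal H_{x,\omega}$ by drawing $\xi\sim G_\omega$ and then a uniform $a\in\mathbb T^n$ subject to $\langle a,x\rangle=\xi\bmod1$.

**Lemma 4.3.** *Under $\mathbb Q$, the expected total variation distance from $\mathrm{Fold}_\tau(Z)$ to the uniform distribution is smaller than any inverse polynomial in $n$. Under $\mathbb P$, the same holds for its distance to $\mathcal H_{x,\omega}$, where $\omega^2=\tau^2(\|x\|^2+\|Zx\|^2/(\eta m))$.*

*Proof.* Take $\nu=2\tau^2/\Gamma\le1$. By (2), Lemma 4.2 applies with $\sigma\ge\log^2(n/\alpha)$. With Lemma B.1, this gives
$$E:=\mathbb E\sum_{v\ne0}e^{-\pi\nu(1+Y/\eta)\|v\|^2}\le2^{-n}+6ne^{-\pi\log^2(n/\alpha)}.$$
The claim for $\mathbb Q$ follows from (1) and the Parseval bound in Lemma B.1.

The Fourier coefficients of $\mathcal H_{x,\omega}$ agree with $\phi_Z$ on $\mathbb Zx$ and vanish elsewhere. Condition on $x$, and write $v=v_\perp+\lambda x$. Then $\|Zv\|^2/m$ has the law of $Y(\|v_\perp\|^2+\eta\lambda^2\|x\|^2)$, so
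$$\mathbb E\,\phi_Z(v)^2\le e^{-2\pi\tau^2\lambda^2\|x\|^2}\ \mathbb E\,e^{-2\pi\tau^2(1+Y/\eta)\|v_\perp\|^2}.$$
Over one coset of $\mathbb Zx$, the second factor is constant. By Lemma B.2(a), the first sums to at most $\theta(2\tau^2\|x\|^2)\le1+1/\tau$. Choosing a regular representative of each nonzero coset gives
$$\sum_{v\notin\mathbb Zx}\mathbb E\,\phi_Z(v)^2\le(1+2R/\alpha)E.$$
This is smaller than any inverse polynomial, and Parseval again applies. ∎

### 4.2 Producing LWE samples

Theorem 1.5 is the case $\Gamma=4$, $R=\sqrt k$ of the next statement.

**Theorem 4.4** (Restatement of Theorem 1.5, for general priors)**.** *Assume (2), and let $q\ge2R\log(n)/\alpha$. A polynomial-time algorithm $\mathcal A$ with advantage $\varepsilon\ge1/\mathrm{poly}(n)$ for $\mathsf{LWE}_{n,q,\alpha}$ gives a polynomial-time algorithm for $\mathsf{Spike}(\mu,\eta,m)$.*

*Proof.* Suppose $\mathcal A$ uses $N$ samples, and put $M=\lceil nN/\varepsilon\rceil$. A *guess* is a triple of integers $(i,c,j)$ with $i\in[n]$, $0<|c|\le R$ and $0\le j\le M$. Given a guess, form a batch of $N$ samples by drawing one uniform $w\in\mathbb Z_q^n$ and repeating these steps.

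1. Draw $a\sim\mathrm{Fold}_\tau(Z)$ and a uniform $u\in\mathbb T$. Set $a'=a+ue_i$ and $y=cu$.
2. Draw $f$ from the discrete Gaussian of width $\tau$ on $a'+q^{-1}\mathbb Z^n$. Set $\bar a=q(a'-f)\in\mathbb Z_q^n$.
3. Output $(\bar a,\ y+\langle\bar a,w\rangle/q+e')$, where $e'\sim G_{\alpha\sqrt{j/M}}$.

For each guess, use independent batches to estimate the acceptance probability of $\mathcal A$ within $\varepsilon/10$, with failure probability $2^{-n}$. Do the same for uniform batches. Declare $\mathbb P$ if the estimate for some guess differs from the uniform estimate by more than $\varepsilon/2$.

Only polynomially many folded samples are drawn. By Lemma 4.3, we may replace them with their ideal versions at a total cost of $o(1)$.

Under $\mathbb Q$, the vector $a$ is then uniform. So $(a',y)$ is uniform, and so is every batch.

Under $\mathbb P$, consider a guess with $c=x_i\ne0$. Given $\xi$, the law of $a'$ is invariant under translation by $\{a:\langle a,x\rangle=0\}$ and by $\mathbb Te_i$. These subgroups generate $\mathbb T^n$, so $a'$ is uniform and independent of $\xi$. It follows that $\bar a$ is uniform and that $\bar a,f,\xi$ are independent. Since $q\tau\ge\log n$, Lemma B.2(b) shows that $f$ is negligibly far from $G_\tau^n$. Moreover,
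$$y=\langle a',x\rangle-\xi=\langle\bar a,x\rangle/q+\langle f,x\rangle-\xi.$$
With probability $1-o(1)$ we have $\|Zx\|^2\le2\eta m\|x\|^2$. The noise in this display then has squared width at most $4\tau^2R^2=\alpha^2$. For some $j$, adding $e'$ brings the squared width within $\alpha^2/M$ of $\alpha^2$. That batch is within $O(N/M)=o(\varepsilon)$ of an LWE batch with the uniform secret $x+w$. So the test declares $\mathbb P$. ∎

## 5 The encryption scheme

We now prove Theorem 1.2. Fix $\gamma\in(0,1)$, let $m=\lceil\gamma n\rceil$, and assume $\eta^{1-\gamma}\log(n/k)\le1$. Set
$$C=\frac{200^{1/\gamma}}{1-\gamma},\qquad t=\lceil Ck\eta^\gamma+\log n\rceil,\qquad\tau^2=t/k,\qquad N=\lceil e^{23t}\rceil.$$
For a bit $b$, define a distribution $\mathcal D_{Z,b}$ on $\mathbb T^n$ as follows. Draw $J\sim\mathrm{Bin}(t,1/2)$ conditioned on $J\equiv b\pmod2$. Then add an independent draw from $G^n_{\sqrt{J/k}}$ to a sample of $\mathrm{Fold}_\tau(Z)$.

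> **Algorithm 1: Encryption from a negative spike**
>
> **KeyGen.** Draw $n^2$ independent pairs $(x^{(i)},Z^{(i)})$ from $\mathbb P$ with prior $\mathcal W_{n,k}$. Publish the matrices and keep the spikes.
>
> **Encrypt$(b)$.** Choose uniform bits $b_1,\dots,b_{n^2}$ whose XOR is $b$. For each $i$, send $N$ independent samples from $\mathcal D_{Z^{(i)},b_i}$.
>
> **Decrypt.** For each $i$, average $\cos(2\pi\langle a,x^{(i)}\rangle)$ over the samples $a$ in block $i$. Decode $b_i$ by the nearer of the two possible expectations. Output the XOR.

### 5.1 Decryption and statistical hiding

For an unconditioned $J\sim\mathrm{Bin}(t,1/2)$, we have $\mathbb E[(-y)^J]=((1-y)/2)^t$. Taking $y=e^{-\pi\|v\|^2/k}$ gives
$$\widehat{\mathcal D}_{Z,0}(v)-\widehat{\mathcal D}_{Z,1}(v)=2\phi_Z(v)F(v),\qquad F(v):=\Big(\frac{1-e^{-\pi\|v\|^2/k}}2\Big)^t.\tag{3}$$

**Lemma 5.1.** *Decryption fails with probability $e^{-\Omega(n)}$.*

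*Proof.* Except with probability $e^{-\Omega(n)}$, every key satisfies $\|Zx\|^2\le2\eta mk$. Then $\phi_Z(x)\ge e^{-3\pi t}$, and also $F(x)\ge e^{-t}$. By (3), the two expectations differ by at least $e^{-11t}$. Hoeffding's inequality bounds the error in each block by $2\exp(-Ne^{-22t}/8)\le2e^{-n/8}$. ∎

With a null matrix in place of a key, the two distributions are far closer than this.

**Lemma 5.2.** $\ \mathbb E_{\mathbb Q}\,\mathrm{TV}(\mathcal D_{Z,0},\mathcal D_{Z,1})^2\le2^{-n}+(C\eta)^{2t}.$

*Proof.* By (3) and Parseval, the left side is at most $\sum_vF(v)^2\,\mathbb E\phi_Z(v)^2$. Put $\sigma_1=200^{-1/\gamma}t/(k\eta)$. Apply (1) and Lemma 4.2 with $\nu=2t/k\ge200\eta^{m/n}$. The parameter $\sigma$ of that lemma is at least $2\sigma_1$. So we obtain the bound
$$2^{-n}+\sum_vF(v)^2e^{-2\pi\sigma_1\|v\|^2}\le2^{-n}+\theta(\sigma_1)^n\,\sup_v\Big[F(v)^2e^{-\pi\sigma_1\|v\|^2}\Big].$$
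Since $F(v)\le(\pi\|v\|^2/2k)^t$, the supremum is at most
$$\max_{u\ge0}\Big(\frac u{2k}\Big)^{2t}e^{-\sigma_1u}=\Big(\frac t{e\sigma_1k}\Big)^{2t}\le(C\eta/e)^{2t}.$$
Next, use $t\ge Ck\eta^\gamma$, the assumption on $\eta$, and $\log(1/\eta)\le\eta^{-(1-\gamma)}/(1-\gamma)$. These give
$$\sigma_1\ge\frac{\eta^{-(1-\gamma)}}{1-\gamma}\ge\log\frac nk+\gamma\log\frac1\eta\ge\log\frac{3n}t.$$
As $\sigma_1\ge1$, Lemma B.1 yields $\theta(\sigma_1)^n\le\exp(3ne^{-\pi\sigma_1})\le e^t$. Combining the bounds proves the lemma. ∎

### 5.2 From an eavesdropper to a test

**Theorem 5.3** (Restatement of Theorem 1.2, with explicit parameters)**.** *Algorithm 1 runs in time $e^{O(t)}$. Suppose a time-$T$ adversary, given the public key, distinguishes encryptions of $0$ and $1$ with advantage*
$$\varepsilon\ge\varepsilon_0:=e^{25t}\big(2^{-n/2}+(C\eta)^t\big).$$
*Then $\mathsf{Spike}(\mathcal W_{n,k},\eta,m)$ can be solved with error $O(1/n)$ in time $\mathrm{poly}(T,1/\varepsilon,e^t)$.*

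*Proof.* The running time of the scheme is immediate. For any tuple $\vec Z$ of $n^2$ matrices, let $\mathrm{adv}(\vec Z)$ be the adversary's absolute advantage with that public key. Encryption is public, so we can estimate $\mathrm{adv}(\vec Z)$ within $\varepsilon/8$ by sampling. We use enough samples that all estimates below are accurate except with probability $2^{-n}$.

On input $Z$, the test repeats the following $\lceil4n^3/\varepsilon\rceil$ times for each $i\in[n^2]$. It places $Z$ in position $i$, fills the other positions with fresh draws from $\mathbb P$, and estimates the advantage. It declares $\mathbb P$ if any estimate exceeds $\varepsilon/4$.

**Null case.** Couple the two encryptions so that they differ only in share $i$. This shows that $\mathrm{adv}(\vec Z)\le N\,\mathrm{TV}(\mathcal D_{Z,0},\mathcal D_{Z,1})$, whatever the other matrices are. By Lemma 5.2 and Markov's inequality, with probability at least $1-1/n$ this is at most
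$$Nn\big(2^{-n/2}+(C\eta)^t\big)\le\varepsilon/16.$$
The test then declares $\mathbb Q$.

**Planted case.** Let $\mathcal G$ be the event that $\mathrm{adv}(\vec Z)\ge\varepsilon/2$ for an honest public key. Then $\Pr[\mathcal G]\ge\varepsilon/2$. Define
$$B_i=\{Z:\Pr[\mathcal G\mid Z^{(i)}=Z]<\varepsilon/(4n^2)\}.$$
Splitting according to whether some $Z^{(i)}$ lies in $B_i$ gives
$$\varepsilon/2\le\varepsilon/4+\prod_i(1-\mathbb P(B_i)).$$
So some $i$ has $\mathbb P(B_i)\le\log(4/\varepsilon)/n^2=O(1/n)$, because $\varepsilon\ge2^{-n/2}$. If $Z\notin B_i$, one of the trials at position $i$ lands in $\mathcal G$ except with probability $e^{-n}$. The test then declares $\mathbb P$. ∎

When $\eta\to0$, we have $t=o(n)$ and $t=\Theta(\log\kappa)$. Both $\varepsilon_0$ and the decryption error are then negligible in $\kappa$. This proves Theorem 1.2.

**Remark 5.4.** Theorem 5.3 also applies to the dense, constant-strength model of [BKW20]. For any fixed $K$, taking $k=n$ and a small enough constant $\eta$ gives $\varepsilon_0\le e^{-Kt}$. Hardness for time $\exp(O_\gamma(Kn\eta^\gamma))$ then gives security against time $e^{Kt}$, while the honest parties take time $e^{O(t)}$.

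## 6 Hardness of detection from LWE

In this section we prove Theorem 1.6. For a subspace $W$ spanned by integer vectors, let $L_W=\mathbb Z^n\cap W^\perp$. We use two standard facts. The dual $L_W^*$ is the orthogonal projection of $\mathbb Z^n$ onto $W^\perp$, and $\det L_W=\det(\mathbb Z^n\cap W)$. Put
$$\Theta_s(W)=\sum_{v\in L_W^*}e^{-\pi s^2\|v\|^2}.$$
For primitive $x'\ne\pm x$ and $W=\mathrm{span}(x,x')$, define
$$r_s(x,x'):=\frac{\|x\|\,\|x'\|\,\Theta_s(W)}{\det L_W}=\mathrm{ind}(x,x')\cdot\frac1{\sin\angle(x,x')}\cdot\Theta_s(W).\tag{4}$$
Here $\mathrm{ind}(x,x')$ is the index of $\mathbb Zx+\mathbb Zx'$ in $\mathbb Z^n\cap W$. Each of the three factors is at least one, and $r_s$ decreases with $s$. Set $r_s=0$ when $x'=\pm x$.

### 6.1 The reduction

**Proposition 6.1.** *Let $\mu$ be efficiently samplable and supported on primitive vectors of norm at most $R\le\mathrm{poly}(n)$. Let $m\le n\le s\le\mathrm{poly}(n)$, let $q>R^2$ be prime, and let $\alpha\le\sqrt\eta/(nR^2)$. Suppose that, for independent $x,x'\sim\mu$,*

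1. *$\Theta_s(\mathbb Rx)\le1+2^{-n}$ with probability $1-o(1)$;*
2. *$\mathbb E\,r_s(x,x')^m=O(1)$;*
3. *$q^d(2sR)^m\Pr[x'=\pm x]=O(1)$.*

*Then a polynomial-time algorithm for $\mathsf{Spike}(\mu,\eta,m)$ gives a $\mathrm{poly}(n)$-time algorithm with advantage $\Omega(1/n)$ for $\mathsf{LWE}_{d,q,\alpha}$.*

*Proof.* In the analysis we condition $\mu$ on the event in item 1. This changes $\mu$ by $o(1)$ in total variation and preserves items 2 and 3. The algorithm itself samples from $\mu$ and runs with a polynomial time limit.

**Lifting.** Given $x$, we can find $u\in\mathbb Z^n$ with $\langle u,x\rangle=1$ and $\|u\|_1\le2R$. To see this, write $1$ as a sum of terms $\pm x_i$. Order the terms so that the partial sums stay in $[-R,R]$ until they reach $1$, and delete loops. Breadth-first search finds such a path.

For $W=\mathbb Rx$ put $\Pi=I-ux^\top$, and for $W=\{0\}$ put $\Pi=I$. In both cases $\Pi$ is an integer projection onto $W^\perp$, with $\Pi\mathbb Z^n=L_W$ and $\|\Pi\|\le3R^2$. In both cases $\Theta_s(W)\le1+2^{-n}$, by item 1 or by Lemma B.2(d).

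Given $y\in\mathbb T^n$, draw $z$ from the discrete Gaussian of width $s$ on $\Pi y+L_W$, and output the row
$$\frac{\sqrt{2\pi(1-\eta)}}s\,z+\sqrt\eta\,\zeta,\qquad\zeta\sim N(0,I_n).\tag{5}$$
To sample $z$ when $W=\mathbb Rx$, sample on $\Pi y+\mathbb Z^n$ and reject unless $z\perp x$. By Lemma B.2(a), the acceptance probability is
$$\frac{1+O(2^{-n})}{s\|x\|}.\tag{6}$$

**Uniform inputs.** If $y$ is uniform, Lemma B.2(b) shows that $z$ is within $O(2^{-n})$ of a continuous Gaussian on $W^\perp$. So $m$ uniform inputs produce, up to distance $o(1)$, the distribution $\mathbb Q$ when $W=\{0\}$ and the distribution $\mathbb P$ when $W=\mathbb Rx$.

**LWE inputs.** Now let $y_j=S^\top a_j/q+e_j$ for $j\le m$. Here $S\in\mathbb Z_q^{d\times n}$ and $a_j\in\mathbb Z_q^d$ are uniform, and $e_j\sim G_\alpha^n$. By Lemma B.2(c) and the noise $\zeta$ in (5), deleting $e_j$ changes the law of row $j$ by
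$$O\big(\|\Pi e_j\|/(s\sqrt\eta)+2^{-n/2}\big).$$
In expectation, the total over all rows is $O(R^2\alpha\sqrt{n/\eta})+o(1)=o(1)$. Let $\mathbb Q'$ and $\mathbb P'$ be the output laws with the errors deleted, for $W=\{0\}$ and $W=\mathbb Rx$ respectively.

**Comparing $\mathbb P'$ with $\mathbb Q'$.** Under $\mathbb Q'$, the matrix $S$ is uniform and $z_j$ is a discrete Gaussian on $S^\top a_j/q+\mathbb Z^n$. Under $\mathbb P'$, rename $S\Pi^\top\bmod q$ as $S$. Then $S$ is uniform subject to $Sx=0\bmod q$, and $z_j$ is the same discrete Gaussian conditioned on $z_j\perp x$. By (6), the likelihood ratio of $(S,(a_j,z_j)_{j\le m})$ given $x$ satisfies
$$\ell_x\le(1+o(1))\,q^d(s\|x\|)^m\,\mathbf 1[Sx=0]\prod_j\mathbf 1[z_j\perp x].$$
If $x'=\pm x$, this gives $\mathbb E_{\mathbb Q'}\ell_x\ell_{x'}\le\sup\ell_x\le q^d(2sR)^m$.

Otherwise, $(x,x')$ has a nonzero $2\times2$ minor, of absolute value at most $R^2<q$. Hence $\Pr[Sx=Sx'=0]=q^{-2d}$. Let $W'=\mathrm{span}(x,x')$. A coset of $\mathbb Z^n$ meets $W'^\perp$ in a coset of $L_{W'}$ or not at all. So Lemma B.2(a) gives
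$$\Pr[z_j\perp x,x'\mid S,a_j]\le(1+O(2^{-n}))\frac{\Theta_s(W')}{s^2\det L_{W'}}.$$
It follows that $\mathbb E_{\mathbb Q'}\ell_x\ell_{x'}\le(1+o(1))\,r_s(x,x')^m$.

By items 2 and 3, the ratio $\mathbb E_x\ell_x$ has bounded second moment. The map (5) does not depend on $x$. Cauchy–Schwarz therefore gives $\mathbb P'(E)^2\le O(1)\,\mathbb Q'(E)$ for the acceptance event $E$ of any test.

**Conclusion.** Suppose that $\mathbb P(E)=1-o(1)$ and $\mathbb Q(E)=o(1)$. Either $\mathbb P'(E)\le1/2$ or $\mathbb Q'(E)=\Omega(1)$. So for one of the two choices of $W$, the test distinguishes LWE inputs from uniform inputs with constant advantage. The LWE inputs are the labels for $n$ independent secrets, namely the columns of $S$. A hybrid argument over the columns gives advantage $\Omega(1/n)$ for one secret. ∎

### 6.2 The discretized spherical prior

**Lemma 6.2.** *Let $\mu=\mathcal B_{n,R}$ and $m=\lceil\gamma n\rceil$ be as in Theorem 1.6(a). Put $H=n^{8/(1-\gamma)}$ and $s=nH$. Then $\mu$ is efficiently samplable, and items 1–3 hold whenever $q^d\le2^n$.*

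*Proof.* The choice of $c_0$ ensures that $R\ge n^2H^2$ and $R^{1-\gamma}\ge n^2H$. Let $V(R)$ be the volume of the ball of radius $R$. By comparison with unit cubes, the ball contains $(1+o(1))V(R)$ integer points. At most $1+R\,V(R/2+\sqrt n)=o(V(R))$ of them are not primitive. Hence
$$|\mathrm{supp}\,\mu|=(1+o(1))V(R)\ge(R/\sqrt n)^n.\tag{7}$$
To sample from $\mu$, round a uniform point of the ball of radius $R+\sqrt n$, and reject if the result is outside the support. The quantity in item 3 is at most $2(4n^{3/2}H)^nR^{m-n}=o(1)$.

**A crude higher moment.** Let $r_0=r_{\sqrt n}$ and $m'=\lfloor(1+\gamma)n/2\rfloor$. Let $U$ be an $m'\times n$ matrix of independent discrete Gaussians on $\mathbb Z$ of width $\sqrt n$. By Lemma B.2(a), each row is orthogonal to both $x$ and $x'$ with probability at least $r_0(x,x')/(2nR^2)$. Therefore
$$\mathbb E\,r_0^{m'}\le(2nR^2)^{m'}\,\mathbb E_U\big[\Pr\nolimits_x[Ux=0]^2\big].$$
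We use Odlyzko's observation [Odl88] that the points of a $j$-dimensional subspace are determined by some $j$ coordinates. Together with (7), it gives
$$\Pr\nolimits_x[Ux=0]\le(3\sqrt n)^nR^{-\mathrm{rank}\,U}.$$
It also shows that each row of $U$ lies in the span of the earlier rows with conditional probability at most $2^{-(n-m')}$, since the entries have atoms of mass at most $1/2$. Thus
$$\mathbb E\,R^{2(m'-\mathrm{rank}\,U)}\le\big(1+R^22^{-(n-m')}\big)^{m'}\le2.$$
Altogether, $\mathbb E\,r_0^{m'}\le2(18n^2)^n\le n^{3n}$.

**Discarding bad pairs.** Call a pair with $x'\ne\pm x$ *good* if $r_0\le H$, and *bad* otherwise. Since $r_s\le r_0$, both $\mathbb E[r_s^m\mathbf 1_{\rm bad}]$ and $\Pr[\mathrm{bad}]$ are at most
$$n^{3n}H^{-(m'-m)}\le H^2n^{-n}=o(1).$$

Consider a good pair with span $W$, and let $\lambda$ be the length of a shortest nonzero vector of $L_W^*$. Then
$$H\ge\Theta_{\sqrt n}(W)\ge\theta(n\lambda^2)\ge1/(\sqrt n\lambda).$$
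So $s\lambda\ge\sqrt n$, and Lemma B.2(d) gives $\Theta_s(W)\le1+2^{-n}$.

This also yields item 1. Let $(x,x')$ be good and $v\in\mathbb Z^n\setminus\mathbb Zx$. If $v\notin W$, its distance to $\mathbb Rx$ is at least $\lambda$. If $v\in W$, that distance is at least $\det L_W/\|x\|\ge\|x'\|/H\ge1/H$. Lemma B.2(d) therefore applies to $L_{\mathbb Rx}$ whenever $x$ has a good partner, which happens with probability $1-o(1)$.

**Summing over good pairs.** Fix $x$, and define $f(y)=\min(H,R/\|y_\perp\|)$ on $\mathbb R^n$. By (4), a good pair has index $h\le H$ and satisfies
$$r_s(x,x')\le(1+2^{-n})\,h\,f(x').$$
Because $x$ is primitive, it extends to a basis $(x,v)$ of $\mathbb Z^n\cap W$, and $x'=cx\pm hv$ for an integer $c$. So $x'$ lies in one of $h$ fixed cosets of $h\mathbb Z^n$.

Fix one such coset. Center a cube of side $h$ at each of its points of norm at most $R$. The cubes are disjoint and lie in the ball of radius $(1+1/n)R$. The function $1/f$ is $(1/R)$-Lipschitz and at least $1/H$. Since $R\ge n^2H^2$, we get $f(x')\le(1+1/n)f(y)$ for every $y$ in the cube around $x'$. So the sum of $f(x')^m$ over these points is at most
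$$e\,h^{-n}\int_{\|y\|\le(1+1/n)R}\Big(\frac R{\|y_\perp\|}\Big)^mdy\ \le\ e^2h^{-n}V(R)\cdot\frac n{n-m}\cdot\frac{\int_{-1}^1(1-u^2)^{(n-m-3)/2}\,du}{\int_{-1}^1(1-u^2)^{(n-3)/2}\,du}.$$
The last step uses polar coordinates. The ratio of integrals is $O(\sqrt{n/(n-m)})=O(1)$. Dividing by (7) gives
$$\mathbb E[r_s^m\mathbf 1_{\rm good}]\le O(1)\sum_{h\ge1}h^{m+1-n}=O(1).$$
This proves item 2. ∎

### 6.3 Sign vectors

**Lemma 6.3.** *Let $\mu=\mathcal W_{n,k}$ with $k=\lfloor n/2\rfloor$. Let $m=\lceil n/\log^2n\rceil$, $R=\sqrt n$ and $s=n$. Then items 1–3 hold whenever $q^d=e^{o(n)}$.*

*Proof.* Item 3 holds because $(2sR)^m=e^{o(n)}$ and $\Pr[x'=\pm x]\le2^{1-k}$.

Let $x'\ne\pm x$, and let $v$ be an integer vector outside $W=\mathrm{span}(x,x')$. Expand a nonzero $3\times3$ minor of $(x,x',v)$ along $v$. The cofactors form an integer vector of norm at most $4$ that is orthogonal to $W$ but not to $v$. So $v$ has distance at least $1/4$ from $W$, and Lemma B.2(d) gives $\Theta_s(W)\le1+2^{-n}$. The same argument with $2\times2$ minors proves item 1.

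Put $\psi=\langle x,x'\rangle/k$, which is sub-Gaussian with variance proxy $1/k$. Pairs with equal supports or with $|\psi|>1/2$ have probability $e^{-\Omega(n)}$. Since $r_s\le2k$ always, they contribute $o(1)$ to $\mathbb E\,r_s^m$. Every other pair has a $2\times2$ minor equal to $\pm1$, and so has index one. These pairs contribute at most
$$(1+o(1))\,\mathbb E\,e^{m\psi^2}\le(1+o(1))(1-2m/k)^{-1/2}=O(1).\qquad∎$$

### 6.4 Completing the equivalence

*Proof of Theorem 1.6.* Suppose the spike problem in (a) or (b) is not hard for some $c$. Take $d=\lfloor\sqrt n\rfloor$, and let $\alpha=d^{-c'}$ in (a) or $\alpha=e^{-\log^{c'}d}$ in (b). Let $q$ be the least prime above $\alpha^{-2}$. For every sufficiently large constant $c'$, we have $\alpha\le\sqrt\eta/(nR^2)$, $q>R^2$ and $q^d=e^{o(n)}$. Proposition 6.1, with Lemma 6.2 or Lemma 6.3, shows that $\mathsf{LWE}_{d,\alpha}$ is not hard.

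Conversely, suppose the LWE problem fails to be hard for arbitrarily large exponents $c'$. Take $n=d$, and choose such a $c'$ large enough that $q\ge2R\log(n)/\alpha$. In (a), take $\Gamma=R^4$. Since $n/m=O(1)$, condition (2) holds with $\eta=n^{-c}$ for a large constant $c$. In (b), take $\Gamma=4$. Since $n/m\le\log^2n$, condition (2) holds with $\eta=\exp(-\log^{c'+3}n)$. In both cases Theorem 4.4 solves the spike problem. ∎

## References

- [ABW10] B. Applebaum, B. Barak, A. Wigderson. Public-key cryptography from different assumptions. STOC 2010.
- [AD97] M. Ajtai, C. Dwork. A public-key cryptosystem with worst-case/average-case equivalence. STOC 1997.
- [Ale03] M. Alekhnovich. More on average case vs approximation complexity. FOCS 2003.
- [BB20] M. Brennan, G. Bresler. Reducibility and statistical-computational gaps from secret leakage. COLT 2020.
- [BCHR22] A. Bogdanov, M. Cueto Noval, C. Hoffmann, A. Rosen. Public-key encryption from homogeneous CLWE. TCC 2022.
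- [BDT24] R.-D. Buhai, J. Ding, S. Tiegel. Computational-statistical gaps for improper learning in sparse linear regression. arXiv:2402.14103.
- [BKR23] A. Bogdanov, P. Kothari, A. Rosen. Public-key encryption, local pseudorandom generators, and the low-degree method. TCC 2023.
- [BKW20] A. Bandeira, D. Kunisky, A. Wein. Computational hardness of certifying bounds on constrained PCA problems. ITCS 2020.
- [BLPRS13] Z. Brakerski, A. Langlois, C. Peikert, O. Regev, D. Stehlé. Classical hardness of learning with errors. STOC 2013.
- [BRST21] J. Bruna, O. Regev, M. J. Song, Y. Tang. Continuous LWE. STOC 2021.
- [BRVV25] A. Bogdanov, A. Rosen, N. Vafa, V. Vaikuntanathan. Adaptive robustness of hypergrid Johnson–Lindenstrauss. arXiv:2504.09331.
- [DK22] I. Diakonikolas, D. Kane. Non-Gaussian component analysis via lattice basis reduction. COLT 2022.
- [DKWB19] Y. Ding, D. Kunisky, A. Wein, A. Bandeira. Subexponential-time algorithms for sparse PCA. arXiv:1907.11635.
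- [Gap27] Public key encryption from subexponential worst-case hardness of $n^{1/2-\varepsilon}$-GapSVP, which is NP-complete. arXiv:2612.40922.
- [GHJS25] R. Ghosal, I. Hair, A. Jain, A. Sahai. Using the planted clique conjecture for cryptography. STOC 2025; arXiv:2611.11701.
- [GKPV10] S. Goldwasser, Y. Kalai, C. Peikert, V. Vaikuntanathan. Robustness of the learning with errors assumption. ICS 2010.
- [GVV22] A. Gupte, N. Vafa, V. Vaikuntanathan. Continuous LWE is as hard as LWE & applications to learning Gaussian mixtures. FOCS 2022.
- [Hoe63] W. Hoeffding. Probability inequalities for sums of bounded random variables. JASA, 1963.
- [KKMR24] J. Kelner, F. Koehler, R. Meka, D. Rohatgi. Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. arXiv:2402.15409.
- [LPS10] V. Lyubashevsky, A. Palacio, G. Segev. Public-key cryptographic primitives provably as secure as subset sum. TCC 2010.
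- [MR07] D. Micciancio, O. Regev. Worst-case to average-case reductions based on Gaussian measures. SIAM J. Comput., 2007.
- [Odl88] A. Odlyzko. On subspaces spanned by random selections of $\pm1$ vectors. J. Combin. Theory Ser. A, 1988.
- [Reg04] O. Regev. New lattice-based cryptographic constructions. J. ACM, 2004.
- [Reg09] O. Regev. On lattices, learning with errors, random linear codes, and cryptography. J. ACM, 2009.
- [SV03] A. Sahai, S. Vadhan. A complete problem for statistical zero knowledge. J. ACM, 2003.
- [Ven22] P. Venkat. Efficient algorithms for certifying lower bounds on the discrepancy of random matrices. arXiv:2211.07503.
- [VV25] N. Vafa, V. Vaikuntanathan. Symmetric perceptrons, number partitioning and lattices. STOC 2025.
- [Yao82] A. Yao. Theory and applications of trapdoor functions. FOCS 1982.
- [YZ16] Y. Yu, J. Zhang. Cryptography with auxiliary input and trapdoor from constant-noise LPN. CRYPTO 2016.
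- [ZSWB22] I. Zadik, M. J. Song, A. Wein, J. Bruna. Lattice-based methods surpass sum-of-squares in clustering. COLT 2022.

## A Low-degree polynomials with linearly many samples

The calculation follows [BKW20, DKWB19].

*Proof of Proposition 1.3.* Let $\psi=\langle x,x'\rangle/k$ for independent $x,x'\sim\mathcal W_{n,k}$. By [BKW20, Lemma 5.9], the squared norm of the degree-$D$ likelihood ratio is
$$\sum_{j\le D/2}\binom{m/2+j-1}{j}(1-\eta)^{2j}\,\mathbb E\,\psi^{2j}.$$
The overlap of the two supports is hypergeometric. Its moment generating function is at most that of $\mathrm{Bin}(k,k/n)$ [Hoe63]. Hence
$$\mathbb E\cosh(u\langle x,x'\rangle)\le\exp\big((k^2/n)(\cosh u-1)\big).$$
For $1\le j\le D/2$, take $u^2=2jn/k^2=o(1)$. Then, uniformly in $j$,
$$\mathbb E\,\psi^{2j}\le(2j)!\,(2jn)^{-j}e^{(1+o(1))j}\le e\sqrt{2j}\,\Big(\frac{(2+o(1))j}{en}\Big)^j.$$
The binomial coefficient is at most $(e(m+2j)/2j)^j$. So term $j$ is at most $e\sqrt{2j}\,(m/n+o(1))^j$, and the sum is bounded. ∎

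## B Technical lemmas

These facts are standard; compare [MR07].

**Lemma B.1.** *For $u>0$ we have $u^{-1/2}\le\theta(u)\le1+u^{-1/2}$. For $u\ge1$ we have $\theta(u)\le1+3e^{-\pi u}$. Distributions $P,P'$ on $\mathbb T^n$ with square-integrable densities satisfy*
$$4\,\mathrm{TV}(P,P')^2\le\sum_{v\in\mathbb Z^n}|\hat P(v)-\hat P'(v)|^2.$$

*Proof.* The lower bound follows from $\theta(u)=u^{-1/2}\theta(1/u)$. The upper bounds follow by comparison with an integral and a geometric series. The last claim is Cauchy–Schwarz followed by Parseval's identity. ∎

**Lemma B.2.** *Let $L$ be a lattice of rank $r\le n$ spanning $V$, and let $c,e\in V$. Put $\delta=\sum_{v\in L^*\setminus\{0\}}\exp(-\pi s^2\|v\|^2)$.*

*(a) $(1-\delta)s^r/\det L\le\rho_s(c+L)\le\rho_s(L)=(1+\delta)s^r/\det L$.*

*(b) If $\delta\le1/2$, the discrete Gaussian of width $s$ on a uniform coset of $L$ is within $O(\delta)$ of the continuous Gaussian of width $s$ on $V$.*

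*(c) If $\delta\le1/2$, the discrete Gaussian on $c+e+L$ is within $O(\|e\|/s+\sqrt\delta)$ of the translate by $e$ of the discrete Gaussian on $c+L$.*

*(d) If every nonzero vector of $L^*$ has length at least $\sqrt n/s$, then $\delta\le2^{-n}$.*

*Proof.* Part (a) follows from Poisson summation:
$$\rho_s(c+L)=\frac{s^r}{\det L}\sum_{v\in L^*}\exp(-\pi s^2\|v\|^2)\cos(2\pi\langle v,c\rangle).$$
In (b), the density at $z$ is $\det(L)\rho_s(z)/\rho_s(z+L)$, so (a) applies.

In (c), the Hellinger affinity is
$$\exp\Big(-\frac{\pi\|e\|^2}{4s^2}\Big)\frac{\rho_s(c+e/2+L)}{\sqrt{\rho_s(c+L)\,\rho_s(c+e+L)}}\ge1-O(\|e\|^2/s^2+\delta).$$

For (d), put $\lambda=\sqrt n/s$. By packing, at most $(2j+3)^n$ vectors of $L^*$ have length in $[j\lambda,(j+1)\lambda)$. Hence $\delta\le\sum_{j\ge1}\big((2j+3)\exp(-\pi j^2)\big)^n\le2^{-n}$. ∎
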